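\documentclass[letterpaper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\tE}{\operatorname{\widetilde{\mathbb E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\mm}{\mathbf m}
\newcommand{\DD}{\mathcal D}
\newcommand{\dstat}{d_{\mathrm{stat}}}
\newcommand{\dmodel}{d_{\mathrm{model}}}
\newcommand{\tp}{\mathsf T}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Identification of Mixtures of Products by Interpolation]{Identification of Mixtures of Discrete Product Distributions by Interpolation and Least Squares}
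\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gordon, Jahn, Mazaheri, Rabani and Schulman proved that a mixture of $k$ product distributions on $2k-1$ variables, each $\zeta$-separated, is determined to within $\eps$ by moments of accuracy $\pimin^{O(1)}\zeta^{O(k)}\eps$, and can be computed from them in time $\exp(O(k))$. Their proof combines a singular value bound for Hadamard extensions with the perturbation theory of tensor decomposition.

We give a short proof, with explicit constants, that needs neither. It consists of (a) a least squares problem with one scalar parameter, every near-solution of which isolates one component of the mixture, and (b) a majority argument for uniqueness. Both are analyzed by taking the expectation of a product of linear factors. The same lemmas also give a brief analysis of the original spectral algorithm.
\end{abstract}

\maketitle

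\section{Introduction}

\subsection{The problem and our results.}
A hidden label $j\in[k]$ is drawn with probability $\pi_j\ge\pimin$. Given the label, the observables $X_1,\dots,X_n$ are independent, with means $\mm_{1j},\dots,\mm_{nj}$. To \emph{identify} the mixture is to recover $\pi$ and $\mm$ from the joint statistics of the observables. An observable is \emph{$\zeta$-separated} if its $k$ conditional means are pairwise at least $\zeta$ apart.

The main theorem of Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite[Theorem~11]{GJMRS} concerns $n=2k-1$ such observables, whose moments are known to accuracy $\pimin^{O(1)}\zeta^{O(k)}\eps$. It makes two assertions. First, the parameters can be computed to within $\eps$ in time $\exp(O(k))$. Second, every mixture of $k$ products that fits the moments to this accuracy, separated or not, is within $\eps$ of the true one.

We give a simpler proof of both assertions (Theorem~\ref{thm:main}). It shows that the explicit accuracy $\pimin^3(\zeta/4)^{2k-1}\eps/100$ suffices. The proof uses an algorithm different from that of~\cite{GJMRS}. Since the theorem is phrased there for a particular spectral algorithm, we prove the guarantee for that algorithm as well (Theorem~\ref{thm:spectral}).

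\subsection{Related work and motivation.}
Algorithms that learn the distribution of a mixture of $k$ products were given in~\cite{FOS,CM}. Identifiability of the parameters from exact statistics can be obtained from Kruskal's theorem~\cite{Kruskal} by grouping the variables into three blocks~\cite{AMR}. Tahmasebi, Motahari and Maddah-Ali~\cite{TMM} proved it for $2k-1$ separated variables by induction on $k$. These arguments give no error bounds. The robust version of Kruskal's theorem in~\cite{BCV} does, but it has a substantial proof, and the accompanying algorithm takes time exponential in $k^2$.

The identification algorithm of~\cite{GMRS} uses $3k-3$ separated variables and $(1/\zeta)^{O(k^2\log k)}$ samples. The improvement to $2k-1$ variables and $(1/\zeta)^{O(k)}$ samples in~\cite{GJMRS} comes from a new singular value bound, together with the tensor decomposition algorithm of~\cite{LRA} as analyzed in~\cite{BCMV}. A recent inequality of Luo and Yang~\cite{LY} on Khatri--Rao products offers another route to the singular value bound, but leaves the perturbation analysis in place. The proof in~\cite{GJMRS} is the only earlier proof of the full theorem that we know.

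\subsection{Our methods.}
We regard the components as $k$ points of $[0,1]^n$. The moments let us estimate the $\pi$-average of any multilinear polynomial over these points. One linear factor makes a polynomial vanish at one point, at the price of one variable. Thus $k-1$ variables suffice to isolate a component. Our algorithm searches for isolating polynomials by least squares. We check that the true ones have small cost, and that anything of small cost isolates a component. For uniqueness we isolate a point among the $2k$ points of two competing models, which takes $2k-1$ variables.

Several ingredients are borrowed. The isolating product is a form of Lagrange interpolation. It occurs as a substitution in~\cite{TMM}, and as a rank-one tensor in the proof of~\cite[Lemma~16]{GJMRS}. We take the division of the variables into blocks of sizes $1,k-1,k-1$, and the underlying matrix pencil, from~\cite{GJMRS}. Polynomials in one block that simulate a function of the hidden label are the synthetic bits of~\cite{GMRS}. Minimizing a normalized quadratic form while scanning a parameter is in the spirit of Capon's spectral estimator~\cite{Capon} and of work on rectangular pencils~\cite{BEGM}. Comparing atomic measures through polynomials that vanish at their atoms is standard on the line; see~\cite{WY}. What we believe to be new is the treatment of this problem by a least squares test (Section~\ref{sec:analysis}), and the majority argument (Section~\ref{sec:unique}).

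\subsection{Comparison with the earlier proof.}
The proof in~\cite{GJMRS} bounds the least singular value of a Hadamard extension by a minimum over all rank-one tensors, and estimates that minimum by a case analysis. It then follows the noise through a truncated singular value decomposition, two nonsymmetric eigenvector computations, and several linear systems. The eigenvector step is quoted from~\cite{BCMV}. Uniqueness is deduced from the correctness of this whole procedure.

None of these steps occurs in the proof of Theorem~\ref{thm:main}. We never ask how the solution of a matrix problem moves under noise, because \emph{every} approximate solution of our problem is good enough. The error analysis uses only the triangle and Cauchy--Schwarz inequalities. The running time rests on Gaussian elimination and univariate root finding.

\subsection{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} presents the algorithm and the main theorem. The proof occupies Sections~\ref{sec:interp}--\ref{sec:unique}. Section~\ref{sec:spectral}, on which nothing else depends, treats the spectral algorithm. Section~\ref{sec:discussion} has closing remarks.

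\section{Preliminaries}\label{sec:prelim}

\subsection{The $k$-MixProd problem}
Throughout, $n=2k-1$. We assume $k\ge2$, since for $k=1$ the only unknown is itself a moment. A \emph{model} is a pair $(\pi,\mm)$, where $\pi$ is a probability vector on $[k]$ and $\mm\in[0,1]^{n\times k}$. Its statistics are
\[
\gamma(\pi,\mm)(R)=\sum_{j=1}^k\pi_j\prod_{i\in R}\mm_{ij}\qquad(R\subseteq[n]).
\]
As in~\cite{GJMRS}, $\dstat$ is the $L_\infty$ distance between vectors of statistics, and $\dmodel$ is the $L_\infty$ distance between models, minimized over relabelings of $[k]$. The class $\DD_{n,\zeta,\pimin}$ consists of the models with $\pi_j\ge\pimin$ and $|\mm_{ij}-\mm_{il}|\ge\zeta$ for all $i$ and all $j\ne l$.

Necessarily $\pimin\le1/k$ and $\zeta\le1/(k-1)$. Hence $2^{-k}\ge\pimin^2\zeta^k$, so a factor $2^{-O(k)}$ can be absorbed into $\pimin^{O(1)}\zeta^{O(k)}$.

\subsection{Multilinear polynomials}
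Fix $(\pi,\mm)\in\DD_{n,\zeta,\pimin}$. Let $g=\gamma(\pi,\mm)$, let $\tilde g$ be the given approximation to $g$, and let $y_j\in[0,1]^n$ be column $j$ of $\mm$. All polynomials in $x_1,\dots,x_n$ are multilinear. A polynomial \emph{on $R$} involves only the $x_i$ with $i\in R$. Write $x_R=\prod_{i\in R}x_i$, and for $f=\sum_Rf_Rx_R$ put
\[
\E f=\sum_Rf_R\,g(R)=\sum_{j}\pi_jf(y_j),\qquad
\tE f=\sum_Rf_R\,\tilde g(R),\qquad
\|f\|^2=\sum_Rf_R^2 .
\]
The norm is multiplicative for polynomials on disjoint sets, and $\|x_i-a\|\le\sqrt2$ for $a\in[0,1]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
|\tE f-\E f|\le2^{n/2}\,\dstat(g,\tilde g)\,\|f\| .
\end{equation}

\begin{definition}
The \emph{weight vector} of a polynomial $p$ is $w=(\pi_l\,p(y_l))_{l\in[k]}$. We call $p$ an \emph{$\eta$-selector for $j$} if $\|w-e_j\|_1\le\eta$, where $e_j$ is the $j$th standard basis vector.
\end{definition}

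\section{The algorithm}\label{sec:alg}

\subsection{Reducing $k$-MixProd to least squares}
Partition $\{2,\dots,n\}$ into sets $S,T$ of size $k-1$. From selectors $p$ on $S$ and $q$ on $T$ for the same component $j$, we estimate that component by
\begin{equation}\label{eq:read}
\tilde\pi_j=\frac1{\tE[pq]},\qquad
\tilde\mm_{ij}=\tE[p\,x_i]\quad(i\notin S),\qquad
\tilde\mm_{ij}=\tE[q\,x_i]\quad(i\in S).
\end{equation}
To find selectors, consider for a number $t$ the following linear conditions on $p$:
\[
\E p=1,\qquad \E[(x_1-t)\,p\,x_B]=0\quad\text{for all }B\subseteq T .
\]
We shall see that they amount to $\sum_lw_l=1$ and $(\mm_{1l}-t)w_l=0$ for all $l$. This forces $t=\mm_{1j}$ and $w=e_j$ for some $j$. With noisy data we penalize the violation of these conditions, and also the size of $p$. Set
\[
K=\frac{(\sqrt2/\zeta)^{k-1}}{\pimin},\qquad
\eta=\frac{\pimin\,\eps}{10},\qquad
\delta=\frac{\zeta\eta}{32kK^2}.
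\]
Define the cost of a polynomial $p$ on $S$ by
\begin{equation}\label{eq:cost}
c_t(p)=(\tE p-1)^2+\sum_{B\subseteq T}\bigl(\tE[(x_1-t)\,p\,x_B]\bigr)^2+\delta^2\|p\|^2 .
\end{equation}
Define $c'_t(q)$, for $q$ on $T$, by exchanging $S$ and $T$. Call $t\in[0,1]$ \emph{good} if
\[
\varphi(t):=\min_{p,q}\bigl(c_t(p)+c'_t(q)\bigr)<9K^2\delta^2 .
\]

Goodness is decided by the sign of one polynomial in $t$. Indeed, $c_t(p)+c_t'(q)=\|W(t)z-b\|^2$, where $z\in\R^{2^k}$ lists the coefficients of $p$ and $q$, the vector $b$ is constant, and the entries of $W(t)$ are affine in $t$. The columns of $W(t)$ are independent, because $W(t)$ contains the block $\delta I$. The squared distance from $b$ to their span is a ratio of Gram determinants (height equals volume over base). So $\varphi=G_1/G_0$, where $G_0(t)>0$ is the Gram determinant of the columns of $W(t)$, and $G_1(t)$ is that of the columns together with $b$. Thus $t\in[0,1]$ is good if and only if
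\[
h(t):=G_1(t)-9K^2\delta^2\,G_0(t)<0 .
\]

\begin{algorithm}[ht]
\caption{Identifies a mixture from $\tilde g$, given $k,\zeta,\pimin,\eps$.}\label{alg:main}
\begin{enumerate}
\item Compute $h$. Its roots cut $(0,1)$ into open intervals. Pick one point in each.
\item Among the good points picked, keep a maximal set with pairwise distances above $\zeta/2$.
\item For each point $t$ kept, find the pair $(p,q)$ attaining $\varphi(t)$, and output the component~\eqref{eq:read}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n=2k-1$, $\eps\in(0,1)$ and $(\pi,\mm)\in\DD_{n,\zeta,\pimin}$. Put
\[
d_0=\tfrac1{100}\,\pimin^3\,(\zeta/4)^{2k-1}\,\eps .
\]
\begin{enumerate}
\item[(a)] If $\dstat(\gamma(\pi,\mm),\tilde g)\le d_0$, then Algorithm~\ref{alg:main} runs in time $\exp(O(k))$, and its output satisfies $\dmodel((\pi,\mm),(\tilde\pi,\tilde\mm))<\eps$.
\item[(b)] Every model $(\pi',\mm')$, separated or not, with $\dstat(\gamma(\pi,\mm),\gamma(\pi',\mm'))\le d_0$ satisfies $\dmodel((\pi,\mm),(\pi',\mm'))<\eps$.
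\end{enumerate}
\end{theorem}

Hoeffding's inequality, applied to each of the $2^n$ empirical moments, gives the sample bound.

\begin{corollary}
If the $X_i$ take values in $[0,1]$, then $O\bigl(k\,(4/\zeta)^{4k-2}\pimin^{-6}\eps^{-2}\bigr)$ samples suffice to identify the model to within $\eps$ with probability at least $0.99$.
\end{corollary}

\subsection{Running time}
The matrix $W(t)$ has $O(2^k)$ rows and $2^k$ columns, so $\deg h\le2^{k+1}$. We obtain $h$ by evaluating the determinants at $2^{k+1}+1$ points and interpolating. Step~3 solves one least squares problem per point. Apart from locating the real roots of $h$, the algorithm therefore performs $\exp(O(k))$ arithmetic operations. Locating the roots is an eigenvalue computation of order $\deg h$. As in~\cite{GJMRS}, we charge such a computation time polynomial in its order, suppressing logarithmic dependence on the precision.

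Finite precision needs no separate error analysis. Real root isolation supplies rational points for Step~1 in time polynomial in the degree and bit size of $h$~\cite[Chapter~10]{BPR}, and all other operations are rational. So if the inputs are rationals of at most $\ell$ bits each, the algorithm can be run exactly in $\exp(O(k))\,\ell^{O(1)}$ bit operations.

\section{The interpolation bound}\label{sec:interp}

\begin{lemma}\label{lem:interp}
Let $y,z_1,\dots,z_r\in[0,1]^n$. Suppose that $i_1,\dots,i_r$ are distinct coordinates such that $|y(i_s)-z_s(i_s)|\ge\alpha>0$ for every $s$. Then the multilinear polynomial
\[
f(x)=\prod_{s=1}^r\frac{x_{i_s}-z_s(i_s)}{y(i_s)-z_s(i_s)}
\]
equals $1$ at $y$, vanishes at $z_1,\dots,z_r$, and has norm at most $(\sqrt2/\alpha)^r$.
\end{lemma}

\begin{proof}
Factor $s$ equals $1$ at $y$, vanishes at $z_s$, and has norm at most $\sqrt2/\alpha$.
\end{proof}

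For $R\in\{S,T\}$ and $j\in[k]$, assign the $k-1$ coordinates in $R$ to the $k-1$ points $y_l$, $l\ne j$, in any order. The lemma, with $\alpha=\zeta$, gives a polynomial $L^R_j$ on $R$ with
\begin{equation}\label{eq:lagrange}
L_j^R(y_j)=1,\qquad L_j^R(y_l)=0\quad(l\ne j),\qquad\|L_j^R\|\le\pimin K .
\end{equation}

\section{Analysis of the algorithm}\label{sec:analysis}

Assume $\dstat(g,\tilde g)\le d_0$. We have $\delta=\pimin^3\zeta^n\eps/(160k2^k)\ge2^kd_0$, because $4^k\ge 8k$. So~\eqref{eq:cs} gives
\begin{equation}\label{eq:err}
|\tE f-\E f|\le\delta\|f\|\qquad\text{for every }f .
\end{equation}
By Cauchy--Schwarz, the sum over $B$ in~\eqref{eq:cost} is the maximum of $(\tE[(x_1-t)pf])^2$ over polynomials $f$ on $T$ of norm $1$.

\begin{lemma}\label{lem:complete}
Each $\mm_{1j}$ is good.
\end{lemma}

\begin{proof}
Take $t=\mm_{1j}$ and $p=L_j^S/\pi_j$. Then $\|p\|\le K$ and $\E p=1$. Also $(x_1-t)p$ vanishes at every $y_l$, so $\E[(x_1-t)pf]=0$ for all $f$ on $T$. By~\eqref{eq:err}, $c_t(p)\le(1+2+1)K^2\delta^2$. The same bound holds for $c'_t(L_j^T/\pi_j)$, so $\varphi(t)\le8K^2\delta^2$.
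\end{proof}

\begin{lemma}\label{lem:sound}
Let $t\in[0,1]$ and $c_t(p)+c'_t(q)<9K^2\delta^2$. Choose $j$ to minimize $|\mm_{1j}-t|$. Then $|\mm_{1j}-t|<\zeta/4$, and $p,q$ are $\eta$-selectors for $j$ of norm at most $3K$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $p$. Let $w$ be its weight vector. The last term of~\eqref{eq:cost} gives $\|p\|\le3K$. The other two terms, together with~\eqref{eq:lagrange} and~\eqref{eq:err}, give
\begin{align*}
\Bigl|\sum_lw_l-1\Bigr|&=|\E p-1|\le3K\delta+3K\delta,\\
|(\mm_{1l}-t)\,w_l|&=\bigl|\E[(x_1-t)\,p\,L_l^T]\bigr|\le3K^2\delta+3\sqrt2K^2\delta\qquad(l\in[k]).
\end{align*}
Both bounds are at most $8K^2\delta=\zeta\eta/(4k)$. For $l\ne j$, separation gives $|\mm_{1l}-t|\ge\zeta/2$, so $|w_l|\le\eta/(2k)$. Hence
\[
\|w-e_j\|_1\le\Bigl|\sum_lw_l-1\Bigr|+2\sum_{l\ne j}|w_l|\le\eta .
\]
In particular $w_j\ge1/2$, and the case $l=j$ gives $|\mm_{1j}-t|\le\zeta\eta/(2k)<\zeta/4$.
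\end{proof}

\begin{lemma}\label{lem:read}
Let $p$ on $S$ and $q$ on $T$ be $\eta$-selectors for $j$. Suppose that $\tE$ and $\E$ differ by at most $\eta$ on each polynomial in~\eqref{eq:read}. Then each estimate in~\eqref{eq:read} has error less than $\eps$.
\end{lemma}

\begin{proof}
Let $w,w'$ be the weight vectors of $p,q$. For $i\notin S$, the number $\E[p\,x_i]=\sum_lw_l\mm_{il}$ is within $\eta$ of $\mm_{ij}$, so $|\tilde\mm_{ij}-\mm_{ij}|\le2\eta$. The case $i\in S$ is the same. Next, $\E[pq]=\sum_lw_lw'_l/\pi_l$ is within $(2\eta+\eta^2)/\pimin$ of $1/\pi_j$, so $|\tE[pq]-1/\pi_j|\le4\eta/\pimin=0.4\eps$. As $1/\pi_j\ge1$, we get $\tE[pq]\ge1/2$ and $|\tilde\pi_j-\pi_j|\le0.8\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:sound}, all good points lie in the disjoint open intervals $I_j=(\mm_{1j}-\zeta/4,\,\mm_{1j}+\zeta/4)$. By Lemma~\ref{lem:complete}, $h(\mm_{1j})<0$. So $h$ is not the zero polynomial, and some interval of Step~1 on which $h<0$ meets $I_j$. Being connected, that interval lies inside $I_j$. Thus Step~1 picks a good point in every $I_j$.

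Two good points are more than $\zeta/2$ apart exactly when they lie in different intervals $I_j$. So Step~2 keeps one point for each $j$. By Lemma~\ref{lem:sound}, the pair found at that point consists of $\eta$-selectors for $j$ of norm at most $3K$. By~\eqref{eq:err} and $9K^2\delta\le\eta$, Lemma~\ref{lem:read} applies to this pair.
\end{proof}

\section{Uniqueness}\label{sec:unique}

This part of the proof uses only~\eqref{eq:cs} and Lemma~\ref{lem:interp}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $y'_l$ be the columns of $\mm'$, let $\E'f=\sum_l\pi'_lf(y'_l)$, and put
\[
\beta=(4/\zeta)^n\,\dstat(\gamma(\pi,\mm),\gamma(\pi',\mm'))\le\pimin^3\eps/100<\pimin .
\]
By~\eqref{eq:cs},
\begin{equation}\label{eq:test}
|\E f-\E'f|\le\beta\qquad\text{whenever }\|f\|\le(2\sqrt2/\zeta)^n .
\end{equation}
This covers every polynomial given by Lemma~\ref{lem:interp} with $\alpha=\zeta/2$. Say that a coordinate \emph{splits} two points if they differ there by at least $\zeta/2$. Call two points \emph{near} if a majority of the $2k-1$ coordinates do not split them. Points that are not near are split by at least $k$ coordinates.

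\emph{Matching the components.} Suppose that no $y'_l$ is near $y_j$. Then we can greedily assign to the $k$ points $y'_l$ distinct coordinates that split them from $y_j$. Assign the other $k-1$ coordinates to the points $y_l$, $l\ne j$. Lemma~\ref{lem:interp} gives $f$ with $\E f=\pi_j$ and $\E'f=0$, contradicting~\eqref{eq:test}. So every $y_j$ has some $y'_l$ near it. No point is near two different $y_j$, because two majorities share a coordinate and that coordinate is $\zeta$-separated. We may therefore relabel so that $y'_l$ is near $y_j$ if and only if $l=j$.

\emph{The means.} Fix $i$ and $j$. Each $y'_l$ with $l\ne j$ is split from $y_j$ by at least $k-1$ coordinates other than $i$. Assign distinct such coordinates to these $k-1$ points, and assign the remaining $k-1$ coordinates other than $i$ to the points $y_l$, $l\neq j$. Lemma~\ref{lem:interp} gives a polynomial $f$, not involving $x_i$, which equals $1$ at $y_j$ and vanishes at $y_l$ and $y'_l$ for all $l\ne j$. The polynomial $(2/\zeta)(x_i-\mm'_{ij})f$ vanishes at $y'_j$ too. Applying~\eqref{eq:test} to it gives
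\begin{equation}\label{eq:means}
|\mm_{ij}-\mm'_{ij}|\le\theta\zeta/2,\qquad\text{where }\theta=\beta/\pi_j<1 .
\end{equation}

\emph{The weights.} Since~\eqref{eq:means} holds for every $i$, each of the $n-1$ factors of $f$ takes at $y'_j$ a value within $\theta$ of $1$. Applying~\eqref{eq:test} to $f$ itself gives
\[
\pi_j(1-\theta)\le\pi'_jf(y'_j)\le\pi'_j(1+\theta)^{n-1}.
\]
Hence $\pi'_j\ge\pi_j(1-\theta)^n\ge\pi_j-n\beta$ for every $j$. Both weight vectors sum to $1$, so $|\pi'_j-\pi_j|\le kn\beta\le2\beta/\pimin^2$. This bound and~\eqref{eq:means} are both less than $\eps$.
\end{proof}

\section{The spectral algorithm}\label{sec:spectral}

We now show that the algorithm of~\cite{GJMRS} also computes selectors, so that Lemma~\ref{lem:read} applies to it. That algorithm forms the matrices
\[
\tilde C_0=(\tE[x_Ax_B]),\qquad\tilde C_1=(\tE[x_1x_Ax_B])\qquad(A\subseteq S,\ B\subseteq T).
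\]
It sets $\hat C_s=U^\tp\tilde C_sV$, where $U,V$ hold the top $k$ left and right singular vectors of $\tilde C_0$. It then computes eigenvector matrices $\hat S$ of $\hat C_1\hat C_0^{-1}$ and $\hat T$ of $\hat C_1^\tp(\hat C_0^\tp)^{-1}$, both sorted by eigenvalue. Read row $j$ of $\hat S^{-1}U^\tp$ as a polynomial $p_j$ on $S$, and row $j$ of $\hat T^{-1}V^\tp$ as a polynomial $q_j$ on $T$. The output is $\tilde\pi_j=\tE p_j$, with $\tilde\mm_{ij}=\tE[p_jx_i]/\tilde\pi_j$ for $i\notin S$ and $\tilde\mm_{ij}=\tE[q_jx_i]/\tilde\pi_j$ for $i\in S$.

This output depends on the scaling of the eigenvectors, which~\cite{GJMRS} leaves implicit. On exact data the intended scaling is the one with $p_j(y_j)=q_j(y_j)=1$. We impose it through the observable condition $\tE p_j=\tE q_j=\tE[p_jq_j]\ne0$, which is equivalent on exact data. The output is then precisely~\eqref{eq:read} for $p=p_j/\tE p_j$ and $q=q_j/\tE q_j$.

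\begin{theorem}\label{thm:spectral}
There is an absolute constant $c$ with the following property. Let $(\pi,\mm)\in\DD_{n,\zeta,\pimin}$, $\eps\in(0,1)$ and $\Lambda=(2/\zeta)^k/\pimin$. If $d:=\dstat(g,\tilde g)\le\Lambda^{-c}\eps$, then the spectral algorithm outputs, in time $\exp(O(k))$, parameters with $\dmodel((\pi,\mm),(\tilde\pi,\tilde\mm))<\eps$.
\end{theorem}

We use two textbook facts~\cite{HJ}. Weyl's inequality for singular values says that $|\sigma_k(X)-\sigma_k(Y)|\le\|X-Y\|$. Gershgorin's theorem says that if the discs with centers $X_{jj}$ and radii $\sum_{l\ne j}|X_{jl}|$ are disjoint, then each contains exactly one eigenvalue of $X$, counted with multiplicity. If $X$ is real, these eigenvalues are real, since the discs are closed under conjugation.

\begin{proof}
The algorithm performs $O(k)$ matrix computations of order at most $2^k$, which gives the time bound. Call a quantity \emph{bounded} if its norm is at most $\Lambda^{O(1)}$, and \emph{small} if its norm is at most $\Lambda^{O(1)}d$. The implied constants are absolute and do not depend on $c$, which we take sufficiently large.

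Let $H_S=(x_A(y_l))_{A\subseteq S,\,l\in[k]}$, and define $H_T$ likewise. Put $\Pi=\diag(\pi)$, $D=\diag(\mm_{11},\dots,\mm_{1k})$, $P=U^\tp H_S$ and $Q=V^\tp H_T$. The noiseless value of $\tilde C_s$ is $C_s=H_S\Pi D^sH_T^\tp$, so
\[
\hat C_s=P\,\Pi D^sQ^\tp+N_s\qquad(s=0,1),\qquad\text{with $N_0,N_1$ small.}
\]
By~\eqref{eq:lagrange}, the coefficient vectors of the $L^S_j/\pi_j$ and of the $L_j^T$ are the rows of bounded matrices $L_S,L_T$ with $L_SC_0L_T^\tp=I$. So $1/\sigma_k(C_0)$ is bounded. Since $\sigma_k(\hat C_0)=\sigma_k(\tilde C_0)$, Weyl's inequality shows that $\hat C_0$, and then $P\Pi Q^\tp$, have bounded inverses. Hence $P^{-1}=\Pi Q^\tp(P\Pi Q^\tp)^{-1}$ is bounded. Now $P^{-1}\hat C_1-DP^{-1}\hat C_0=P^{-1}N_1-DP^{-1}N_0$ is small. Multiplying on the right by $\hat C_0^{-1}P$ gives
\[
P^{-1}(\hat C_1\hat C_0^{-1})P=D+F,\qquad\text{with $F$ small.}
\]

By Gershgorin's theorem, $D+F$ has simple real eigenvalues $\lambda_j$ with $\lambda_j-\mm_{1j}$ small. They are ordered as the $\mm_{1j}$ are, so we may label the components in the order used by the algorithm. Let $u$ be a left eigenvector for $\lambda_j$, scaled so that an entry of largest modulus is $1$. From $(\lambda_j-\mm_{1l})u_l=(uF)_l$ we see that $u_l$ is small for $l\ne j$, and hence that $u_j=1$.

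The rows of $\hat S^{-1}$ are left eigenvectors of $\hat C_1\hat C_0^{-1}$. So $p_j$ is a multiple of the bounded polynomial $f$ with coefficient vector $uP^{-1}U^\tp$. The values of $f$ at $y_1,\dots,y_k$ form the vector $uP^{-1}U^\tp H_S=u$. Thus $\tE f-\pi_j$ is small, and $p=f/\tE f$ is a bounded polynomial whose weight vector differs from $e_j$ by a small vector. Exchanging $S$ and $T$ gives the same for $q$. For large $c$, the hypotheses of Lemma~\ref{lem:read} therefore hold, by~\eqref{eq:cs}. That lemma bounds the error. Its proof also gives $\tE[pq]\ne0$, so the prescribed scaling exists.
\end{proof}

The proof needs only that $U$, $V$ and $\hat C_0^{-1}$ are bounded, so it applies equally to the approximate singular value decomposition allowed in~\cite{GJMRS}. Theorems~\ref{thm:spectral} and~\ref{thm:main}(b) together give \cite[Theorem~11]{GJMRS} in its original formulation.

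\section{Discussion}\label{sec:discussion}

The uniqueness proof accounts for every one of the $2k-1$ variables: $k-1$ of them remove the other components of the true model, $k-1$ remove the other components of its competitor, and the last one measures the difference. That proof also gives more than we stated. Whenever $\beta<\pimin$, the means are determined to within $\zeta\beta/(2\pimin)$ and the weights to within $kn\beta$. Thus uniqueness costs only the first power of $\pimin$, while our analysis of Algorithm~\ref{alg:main} costs the third. We have not tried to close this gap.

Algorithm~\ref{alg:main} was chosen for its proof. The spectral algorithm, which works with smaller matrices and need not be told $\zeta$, $\pimin$ or $\eps$, is likely to be the better one in practice.

\end{document}
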